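# Robust Mean Field Social Control: A Sharp $N^{-2}$ Bound on the Attenuation Lost by Learning a Regular Model Online

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the disturbance attenuation level that $N$ linear agents with multiplicative noise and a mean field coupled cost can guarantee while they learn their dynamics $(A,B,C,D)$. The disturbance channel is known, and states and disturbances are observed continuously and may be shared. The weights are positive definite, the initial states have densities, $D\neq0$, and $\operatorname{rank}[C\ D]\ge2$. We consider compact classes of *regular* models, whose Riccati equations remain solvable at the minimum attenuation level and lose stability there through a simple eigenvalue. First, we construct one online strategy whose $L_2$-gain exceeds the known-model optimum by $O(N^{-2})$ for every model in the class. The guarantee includes the learning period and has no failure probability. Second, when the critical eigenmatrix is positive definite, an explicit scalar $\kappa$ separates two regimes. If $\kappa>0$, every strategy loses order $N^{-2}$ on every neighborhood of the model, even after an arbitrarily long undisturbed learning period. If $\kappa<0$, the known-model optimum is attained exactly on a small neighborhood for all large $N$. An example shows that both signs occur, and that learning a linear feedback and then freezing it can give an infinite gain.

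**Index Terms**—Robust mean field social control, indefinite SARE, minimum attenuation level, adaptive control, multiplicative noise.

## I. Introduction

Mean field theory describes a large population through low-dimensional equations [2]. In mean field social control (MFSC), the agents cooperate to minimize the sum of their costs [3]. Robust MFSC adds adversarial disturbances [4], [5]. With multiplicative noise it becomes a stochastic $H_\infty$ problem [6], governed by an indefinite stochastic algebraic Riccati equation (SARE) and an indefinite algebraic Riccati equation (ARE).

Xu, Chen, Wang, Wu and Shen [1] solve these equations from data. Their dual-loop iteration converges at a prescribed attenuation level, and small estimation errors lead to small errors in its limit. Related learning methods cover finite populations [7], finite-horizon mean field $H_\infty$ control [8], and identification from one trajectory [9]. Regret bounds are available for continuous-time linear quadratic learning without an adversary [10], [11].

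The purpose of robust control, however, is an $L_2$-gain inequality that holds for *all* disturbances. Gains that are accurate with high probability do not provide it, because a disturbance can wait for the rare data that mislead the learner. Minimax adaptive control therefore bounds the gain of the learning controller itself [12]–[14], and explore-then-commit designs are known to fail for a scalar adversarial plant [15]. Those works treat deterministic systems with unmeasured disturbances. We know of no earlier result on the attenuation that a stochastic population must give up in order to learn.

### A. Motivation and contributions

We ask how close a population that does not know its dynamics can come to the minimum attenuation level of one that does. Three difficulties arise.

1) Multiplicative noise grows with the state, so a large disturbance does not improve the signal-to-noise ratio. One direction of the drift remains uncertain after any finite experiment.

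2) The estimator must recover quickly from every misleading history and still be very accurate on typical ones.

3) At the minimum level the worst-case closed loop is only marginally stable. Arguments that rely on a stability margin, such as the input-to-state stability analysis in [1], do not apply.

Under Assumptions 1 and 2 below, and with measured disturbances, our contributions are as follows.

(i) On any compact class of regular models, one strategy attains the known-model minimum level up to $O(N^{-2})$ (Theorem 1). It needs no initial stabilizer, repeated runs or designed disturbances. A prescribed level with stabilizing Riccati solutions is attained for large $N$ without the regularity condition (Corollary 1).

(ii) If the critical eigenmatrix is positive definite and $\kappa>0$, no strategy improves the order $N^{-2}$ (Theorem 2).

(iii) If that matrix is positive definite and $\kappa<0$, the loss is exactly zero on a small neighborhood of the model for large $N$ (Theorem 3).

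The exponent has a simple explanation. A disturbance of duration $T$ falls short of the worst-case gain by order $T^{-2}$. In that time, $N$ agents estimate the uncertain direction with squared error $1/(NT)$. The two effects balance when $T$ is of order $N$.

Several tools are borrowed. The reduction to two matrices is standard in the direct approach [5], [19]. Our estimator adapts the window selection idea of [16], and its worst-history requirement resembles Lorden's criterion [17]. The lower bound uses Le Cam's two-point method. Theorem 3 uses a Lyapunov adaptation law with projection, as in [18].

### B. Organization and notations

Section II states the problem, and Section III treats known dynamics. Section IV constructs the learning strategy, and Section V examines its sharpness. Section VI gives an example, and Section VII concludes.

For a vector or matrix $Y$, let $|Y|_Q^2=Y^\top QY$, with the subscript omitted when $Q=I$. We write $x=(x_1,\dots,x_N)$ and $x_{(N)}=\frac1N\sum_ix_i$. The symbol $\mathcal D$ denotes the drift of an Itô process, and $a\wedge b=ab^\top-ba^\top$. Positive constants $c,c_0$ may change from line to line. They never depend on $N$ or on the disturbance.

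## II. Problem formulation

The state $x_i\in\mathbb R^n$ of agent $i$ satisfies
$$
dx_i=(Ax_i+Bu_i+Gv_i)\,dt+(Cx_i+Du_i)\,dw_i,\tag{1}
$$
where $u_i\in\mathbb R^{m_1}$, $v_i\in\mathbb R^{m_2}$, and the $w_i$ are independent scalar Brownian motions. Put $F=[A\ B]$, $H=[C\ D]$ and $\xi_i=(x_i,u_i)$. The *model* $M=(F,H)$ is an unknown element of a known class $\mathcal M$. The matrices $G,Q,R,\Gamma$ are known. As in [1], the social cost at level $\gamma$ is
$$
J_\gamma=\mathbb E\int_0^\infty\big(|z|^2-\gamma^2|v|^2\big)dt,\qquad
|z|^2=\sum_{i=1}^N\big(|x_i-\Gamma x_{(N)}|_Q^2+|u_i|_R^2\big).\tag{2}
$$

**Assumption 1.** $Q>0$, $R>0$, and $I-\Gamma$ is invertible. The initial states are square integrable, have densities, and are independent of each other and of $w$.

**Assumption 2.** $\mathcal M$ is compact, and each of its models has $D\ne0$ and $\operatorname{rank}H\ge2$.

A *strategy* $\pi$ is a nonanticipative Borel rule that gives $u(t)$ from an independent random seed and the paths of $x$ and $v$ up to time $t$. Thus disturbances are measured, as in [1], but the designer does not choose them.

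A *disturbance* is any process with $\mathbb E\int_0^\infty|v|^2dt<\infty$ that is progressively measurable for the filtration $\mathcal F_t$ generated by the initial states, the seed and $w$. It may be coordinated across agents and may depend on $M$ and $\pi$.

A strategy is *admissible* if, for every model in the class and every disturbance, the closed loop has a strong solution that is pathwise unique up to any stopping time.

**Definition 1.** The attenuation level of $\pi$ is
$$
\gamma_N(\pi,M)=\inf\{\gamma>0:\ \sup\nolimits_vJ_\gamma<\infty\}.
$$
Let $\gamma_N^*(M)$ be its infimum over strategies admissible for the class $\{M\}$. The *price of unknown dynamics* is
$$
\mathcal E_N(\mathcal M)=\inf_\pi\sup_{M\in\mathcal M}\big[\gamma_N(\pi,M)-\gamma_N^*(M)\big].\tag{3}
$$

This is the usual $L_2$-gain with a finite bias. A bias is unavoidable when the initial states are nonzero.

## III. The minimum attenuation level with known dynamics

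### A. Useful concepts and results

A pair of matrices $Y=(Y_1,Y_2)$ acts on stacked vectors by
$$
(Yx)_i=Y_1(x_i-x_{(N)})+Y_2x_{(N)}.
$$
For $N\ge2$ its operator norm is $\max_j\|Y_j\|$, independently of $N$. A single matrix acts as the pair with equal entries. Products and inequalities of pairs are componentwise, and $\langle X,Y\rangle=\sum_j\operatorname{Tr}(X_jY_j)$.

For $h\in[0,1]$, write $\bar Y=(1-h)Y_1+hY_2$. Put $Q_1=Q$ and $Q_2=|I-\Gamma|_Q^2$. For a symmetric pair $Z>0$, define
$$
\Upsilon=R+D^\top\bar ZD,\qquad K_j=\Upsilon^{-1}(B^\top Z_j+D^\top\bar ZC),\qquad L_j=\gamma^{-2}G^\top Z_j,
$$
and consider the equations
$$
\mathscr R_j:=A^\top Z_j+Z_jA+C^\top\bar ZC+Q_j+\gamma^2|L_j|^2-|K_j|_\Upsilon^2=0,\quad j=1,2.\tag{4}
$$
At $h=0$ these are the indefinite SARE and ARE of [1], with $Z=(P,S)$.

Let $A^c=A-BK+GL$ and $C^c=C-DK$. The derivative of $\mathscr R$ in $Z$ is the closed-loop Lyapunov operator
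$$
\mathscr L(Y)_j=(A_j^c)^\top Y_j+Y_jA_j^c+(C_j^c)^\top\bar YC_j^c.\tag{5}
$$
For $h=1/N$, the diagonal blocks of $Z$, viewed as a matrix on $\mathbb R^{nN}$, equal $\bar Z$. Itô's formula and completion of squares then give the exact identity
$$
|z|^2-\gamma^2|v|^2+\mathcal D|x|_Z^2=|u+Kx|_\Upsilon^2-\gamma^2|v-Lx|^2.\tag{6}
$$

By the Lie product formula, $e^{t\mathscr L}$ preserves positive semidefinite pairs. We use the Perron–Frobenius theorem for such operators [20]: the spectral abscissa is an eigenvalue of $\mathscr L$ and of its adjoint, and both have a positive semidefinite eigenvector for it.

**Definition 2.** A model is *regular* if (4), at $h=0$ and some $\gamma>0$, has a solution $Z>0$ for which $\mathscr L$ has spectral abscissa $0$ and this eigenvalue is algebraically simple.

This describes a stabilizing solution that stays bounded as $\gamma$ decreases and loses stability through a simple eigenvalue. The critical mode may belong to the deviations or to the mean.

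**Lemma 1.** If $M_0$ is regular, its solution extends to a smooth solution $(Z,\gamma)(M,h)$ of (4) near $(M_0,0)$. For $h\ge0$, this solution retains the positivity and spectral properties in Definition 2.

The proof is in Appendix A. In particular, regularity is an open condition. Along this solution, introduce
$$
\mathscr L^s(Y)=\mathscr L(Y)+s\big((C^c)^\top Y+YC^c\big).
$$
For $h=1/N$, this operator governs the second moments of
$$
dx_i^\circ=(A^cx^\circ)_i\,dt+(C^cx^\circ)_i\,(dw_i+s\,dt),\qquad x^\circ(0)=\zeta.\tag{7}
$$

**Lemma 2.** The following statements hold uniformly for $(M,h,s)$ near $(M_0,0,0)$ with $h\ge0$.

1) The spectral abscissa $\lambda(s)$ of $\mathscr L^s$ is a simple eigenvalue and is smooth in the parameters. Its right and left eigenvectors $\Pi^s,X^s\ge0$ are continuous under the normalization $\langle X^s,I\rangle=\langle X^s,\Pi^s\rangle=1$. There is a fixed pair $W>0$ with
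$$
(\mathscr L^s-\lambda(s))W\le\Pi^s-\tfrac12I.\tag{8}
$$

2) For $h=1/N$, the process $e^{-\lambda(s)t}|x^\circ|^2_{\Pi^s}$ is a martingale, and $\mathbb E|x^\circ(t)|^2\le ce^{\lambda(s)t}|\zeta|^2$. For every symmetric pair $Y$ and Lipschitz function $f$,
$$
\Big|\int_0^Tf e^{-\lambda(s)t}\,\mathbb E|x^\circ|_Y^2\,dt-\langle X^s,Y\rangle|\zeta|_{\Pi^s}^2\int_0^Tf\,dt\Big|
\le c\|Y\||\zeta|^2\Big(\sup_{[0,T]}|f|+\int_0^T|\dot f|\,dt\Big).\tag{9}
$$

The proof is in Appendix B. We omit the superscript when $s=0$. Since $\langle X^s,\Pi^s-I\rangle=0$, there is always a direction $\zeta$ with $|\zeta|^2_{\Pi^s}\ge|\zeta|^2$.

### B. Slowly modulated disturbances

The next lemma shows that a slowly modulated worst-case disturbance penalizes any control that departs from the optimal response.

**Lemma 3.** Let $Z>0$ solve (4) with $h=1/N$, and let $\tau$ be a bounded stopping time. Let $x^\circ$ solve (7) with $s=0$ after $\tau$. Assume that $x(\tau)$ and $x^\circ(\tau)$ are square integrable. Let $a$ be a deterministic Lipschitz function of $t-\tau$ such that $ax^\circ$ and $\dot ax^\circ$ have finite expected energy. Apply $v=aLx^\circ$ after $\tau$, and set
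$$
\delta=(\delta_x,\delta_u)=(x-ax^\circ,\ u+aKx^\circ).
$$
Then, for every control,
$$
\mathbb E\int_\tau^\infty(|z|^2-\gamma^2|v|^2)dt\ge\mathbb E\big[|x(\tau)|_Z^2-|\delta_x(\tau)|_Z^2\big]+\mathbb E\int_\tau^\infty\big(c_0|\delta|^2-c\dot a^2|x^\circ|^2\big)dt.\tag{10}
$$

*Proof.* We may assume that $(x,u)$ has finite expected energy, since otherwise the left side is infinite. The process $\delta_x$ satisfies (1) with control $\delta_u$, zero disturbance and the additional drift $-\dot ax^\circ$. Moreover,
$$
u+Kx=\delta_u+K\delta_x,\qquad v-Lx=-L\delta_x.
$$
Hence the right side of (6) is the same for $x$ and for $\delta_x$.

Integrate the two identities and subtract them. The terminal terms vanish along a sequence of times tending to infinity. The left side of (10) therefore equals the boundary term shown plus
$$
\mathbb E\int_\tau^\infty\big(|\delta_x|^2_{(Q_1,Q_2)}+|\delta_u|_R^2+2\dot a\,\delta_x^\top Zx^\circ\big)dt.
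$$
Young's inequality gives (10). $\square$

**Proposition 1.** For $M$ near a regular model and all large $N$, $\gamma_N^*(M)=\gamma(M,1/N)$. The solution in Definition 2 is unique, and the branches of Lemma 1 agree at $h=1/N$ wherever they overlap.

*Proof.* By (6), the feedback $u=-Kx$ gives $J_\gamma\le\mathbb E|x(0)|_Z^2$. Hence $\gamma_N^*\le\gamma$.

For the converse, (4) can be written as
$$
\mathscr L(Z)_j=\gamma^2|L_j|^2-Q_j-|K_j|_R^2.\tag{11}
$$
Pairing with $X$ shows that $\langle X,|L|^2\rangle>0$. Choose $\zeta$ with $|\zeta|_\Pi^2\ge|\zeta|^2$, and apply Lemma 3 with $\tau=0$ and the tent profile
$$
a(t)=(1-|t-T|/T)_+.\tag{12}
$$
For $\tilde\gamma<\gamma$, estimates (9) and (10) give
$$
J_{\tilde\gamma}\ge\big[(\gamma^2-\tilde\gamma^2)(c_0T-c)-c/T\big]|\zeta|^2.
$$
Taking $T$ large and then $|\zeta|\to\infty$ proves $\gamma_N^*\ge\gamma$.

Next take a deterministic $x(0)=\zeta$ and $a=(1-t/T)_+$. Letting $T\to\infty$ in (10) shows that $|\zeta|_Z^2$ is the minimax cost at level $\gamma_N^*$. This determines $Z$ at $h=1/N$. Letting $N\to\infty$ gives uniqueness at $h=0$. $\square$

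Consequently, on a compact class of regular models, the optimal gains $K(M,1/N)$ are bounded and Lipschitz in $M$, uniformly for large $N$.

## IV. A data-driven strategy with guaranteed attenuation

### A. Identification up to one scalar

Write $M_\theta=(F+\theta H,H)$. Replacing $M$ by $M_\theta$ replaces $dw_i$ by $dw_i+\theta\,dt$ in (1). By Girsanov's theorem, no finite experiment determines $\theta$. The next lemma shows that this is the only essential ambiguity.

**Lemma 4.** Let $N\ge(n+m_1)^2$ and $r>0$. On $[0,r)$ apply constant controls $u_i=p_i$, drawn independently and uniformly from the unit ball. For any disturbance, almost surely, the pairs $(\tilde F,\tilde H)$ satisfying
$$
[x_i]_t=\int_0^t\tilde H\xi_i\xi_i^\top\tilde H^\top ds,\qquad
\int_0^t\tilde H\xi_i\wedge\big(dx_i-(\tilde F\xi_i+Gv_i)ds\big)=0\tag{13}
$$
for all $i$ and $t<r$ are exactly $(F+\theta H,\pm H)$, $\theta\in\mathbb R$. Here $[x_i]$ is the matrix quadratic variation.

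*Proof.* The listed pairs satisfy (13) because $H\xi\wedge H\xi=0$.

Conversely, the matrices $\xi_i(0)\xi_i(0)^\top$ almost surely span the symmetric matrices. Indeed, failure forces a nonzero polynomial to vanish at a random point that has a density.

Differentiating the first equation at $t=0$ therefore gives $\tilde H\xi=\pm H\xi$ for every $\xi$. A vector space is not a union of two proper subspaces, so $\tilde H=\pm H$. The second equation then has no martingale part. Differentiating it gives $H\xi\wedge(\tilde F-F)\xi=0$ for every $\xi$.

Thus $(\tilde F-F)\xi=\theta(\xi)H\xi$ whenever $H\xi\ne0$. If $H\xi$ and $H\xi'$ are independent, linearity at $\xi+\xi'$ gives $\theta(\xi)=\theta(\xi')$. Since $\operatorname{rank}H\ge2$, two vectors with dependent images can both be compared with a third. Hence $\theta$ is constant, and continuity gives $\tilde F-F=\theta H$. $\square$

The sign of $H$ affects neither the gains nor the attenuation levels, since $w$ can be replaced by $-w$. We therefore add $(F,-H)$ to $\mathcal M$ for each $(F,H)\in\mathcal M$.

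Let $M^\circ=(F^\circ,H^\circ)$ be the solution of (13) with least Frobenius norm, with the sign of $H^\circ$ fixed by a convention. We may assume $H^\circ=H$. The true model is then $M^\circ_\theta$ for some $\theta$ in the known compact set
$$
\Theta=\{\vartheta:M^\circ_\vartheta\in\mathcal M\}.
$$

### B. Estimation of the remaining scalar

Let $t_k=kr$ and $\sigma_i=H\xi_i$. As long as $\sigma_i\neq0$, agent $i$ can compute
$$
y_i(t)=\int_r^t\frac{\sigma_i^\top}{|\sigma_i|^2}\big(dx_i-(F^\circ\xi_i+Gv_i)ds\big)=\theta(t-r)+w_i(t)-w_i(r).\tag{14}
$$
The strategy selects the parameter that explains the longest stretch of the recent past to within $r$.

**Algorithm 1.**

1. On $[0,r)$, apply the probe of Lemma 4 and compute $M^\circ$ and $\Theta$. Fix a unit vector $d$ with $Dd\ne0$.
2. At $t_k$, $k\ge1$, let $\ell_k(\vartheta)$ be the largest $\ell\in[0,t_k-r]$ such that
$$
|y_{(N)}(t_k)-y_{(N)}(t_k-s)-\vartheta s|\le r\quad\text{for all }s\in[0,\ell].\tag{15}
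$$
Let $\hat\theta_k$ be the smallest maximizer of this upper semicontinuous function on $\Theta$.
3. On $[t_k,t_{k+1})$, apply $u=u^0+p$, where
$$
u^0=-K(M^\circ_{\hat\theta_k},1/N)x,\qquad p_i=s_ie^{-t_k}d.
$$
To define the signs $s_i$, put $b_i=(Dd)^\top(Cx_i+Du_i^0)/|Dd|^2$. Start with $s_i=\operatorname{sign}b_i(t_k)$, where $\operatorname{sign}0=1$. Reverse $s_i$ whenever $s_ib_i$ reaches $-e^{-t_k}/2$.

The sign rule keeps $|\sigma_i|\ge|Dd|e^{-t_k}/2$. Reversals cannot accumulate, because the continuous process $b_i$ must move by $e^{-t_k}$ between two of them. Between switching times the closed loop is linear, so it has a unique strong solution. The stochastic integrals in (13) and (14) have càdlàg integrands and are measurable functionals of the observed paths [21]. The strategy is therefore admissible.

After the probe, only the averages $x_{(N)}$ and $y_{(N)}$ need to be shared.

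### C. Robustness analysis

**Theorem 1.** Suppose Assumptions 1 and 2 hold and every model in $\mathcal M$ is regular. There are $r>0$, $\bar c$ and $N_0$ such that, for all $N\ge N_0$, all $M\in\mathcal M$ and all disturbances, Algorithm 1 satisfies
$$
\mathbb E\int_0^\infty|z|^2dt\le\Big(\gamma_N^*(M)+\frac{\bar c}{N^2}\Big)^2\,\mathbb E\int_0^\infty|v|^2dt+\bar c\big(N+\mathbb E|x(0)|^2\big).\tag{16}
$$
In particular, $\mathcal E_N(\mathcal M)\le\bar cN^{-2}$.

*Proof.* Let $h=1/N$, and let $Z,\gamma,K,L,\Pi,W$ belong to the true model. By compactness, their bounds are uniform on $\mathcal M$. Put $\tilde u=u+Kx$ and $\tilde v=v-Lx$. We will choose $\alpha\ge1$ and $r\le1/\alpha$. Constants $c,c_0$ are independent of these choices, while $\bar c$ may depend on them.

*Step 1: an error bound that depends only on the noise.* Set $\tau_{-1}=\tau_0=0$ and
$$
\tau_{l+1}=\inf\{t>\tau_l:|w_{(N)}(t)-w_{(N)}(\tau_l)|=r/4\}.
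$$
Let $g_l(t)=(r+t-\tau_l)^{-1}$. For $t\in[\tau_l,\tau_{l+1})$, define
$$
\nu=\frac4r\big(w_{(N)}(t)-w_{(N)}(\tau_l)\big),\qquad\eta=g_{l-1}+\nu^4g_l,\qquad\varrho=r\eta.
$$
Then $|\nu|\le1$ and $0<\varrho\le2$. We claim that
$$
|\tilde u|\le c\varrho|x|+|p|.\tag{17}
$$

If $t-\tau_{l-1}\le5r$, then $\varrho\ge1/6$ and (17) follows from boundedness of the gains. This case includes the probe.

Otherwise, let $t\in[t_k,t_{k+1})$ and put
$$
\ell=t_k-\max(\tau_{l-1},r)\ge t-\tau_{l-1}-2r.
$$
The oscillation of $w_{(N)}$ on $[\tau_{l-1},t]$ is at most $r$. Hence $\ell_k(\hat\theta_k)\ge\ell_k(\theta)\ge\ell$. Subtracting the two inequalities (15) at $s=\ell$ gives
$$
|\hat\theta_k-\theta|\le2r/\ell\le4rg_{l-1}(t)\le4\varrho.
$$
Lipschitz continuity of the gains proves (17).

*Step 2: dynamics of the error bound.* At $\tau_{l+1}$, the process $\eta$ jumps down from $g_{l-1}+g_l$ to $g_l$. Between jumps, $d\eta=\mu\,dt+\psi\,dw_{(N)}$ with
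$$
\mu=-\omega^2+\frac{96h}{r^2}\nu^2g_l,\qquad\psi=\frac{16}r\nu^3g_l,\qquad\omega=(g_{l-1}^2+\nu^4g_l^2)^{1/2}.
$$
Young's inequality and the bounds $|\nu|\le1$, $g_l\le1/r$ yield
$$
\mu\le-\tfrac12\omega^2+\bar ch^2,\qquad\eta^2\le2\omega^2,\qquad|\psi|\le\bar c\omega,\qquad\psi^2\le\bar c\varrho.\tag{18}
$$

*Step 3: a storage function.* Define
$$
V=|x|_Z^2+\phi|x|_\Pi^2+\chi|x|_W^2,\qquad\phi=8\alpha r^2\eta,\qquad\chi=\alpha r^2\eta^2.
$$
This process is nonnegative and has only downward jumps. We bound the four contributions to its drift. First, (6) and (17) give
$$
|z|^2-\gamma^2|v|^2+\mathcal D|x|_Z^2\le c\varrho^2|x|^2+c|p|^2-\gamma^2|\tilde v|^2.\tag{19}
$$

The state has drift $A^cx+B\tilde u+G\tilde v$ and noise coefficients $C^cx+D\tilde u$. Thus, for $Y\in\{\Pi,W\}$,
$$
\mathcal D|x|_Y^2\le|x|^2_{\mathscr L(Y)}+c\big(\varrho|x|^2+|x||\tilde v|+|x||p|+|p|^2\big).\tag{20}
$$
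Since $d[w_{(N)},w_i]=h\,dt$, the covariation rate of $|x|_Y^2$ with $w_{(N)}$ is at most $ch|Yx|(|x|+|p|)$ in absolute value.

Second, consider the terms that arise from differentiating $\phi$, including the covariation. By (18) and $|\Pi x|^2\le c|x|_\Pi^2$, they are at most
$$
\begin{aligned}
&(-4\alpha r^2\omega^2+\bar ch^2)|x|_\Pi^2+\bar ch\omega|\Pi x|(|x|+|p|)\\
&\qquad\le-2\alpha r^2\omega^2|x|_\Pi^2+\bar ch^2(|x|^2+|p|^2)\\
&\qquad\le-\alpha\varrho^2|x|_\Pi^2+\bar ch^2(|x|^2+|p|^2).
\end{aligned}\tag{21}
$$

Third, (18) gives
$$
\mathcal D\chi=\alpha r^2(2\eta\mu+h\psi^2)\le-\frac{\alpha\varrho^3}{2r}+\bar ch\varrho+\bar ch^2.
$$
The coefficient of $dw_{(N)}$ in $d\chi$ is bounded by $\bar c\varrho$. The terms that arise from differentiating $\chi$ are therefore at most
$$
\big(\varrho^2-c_0\alpha\varrho^3/r\big)|x|^2+\bar ch^2(|x|^2+|p|^2).\tag{22}
$$

Fourth, $\alpha r\le1$ and $\varrho\le2$ imply $(\phi+\chi)\varrho+(\phi+\chi)^2\le c(\varrho^2+\alpha^2\varrho^3)$. Using $\mathscr L\Pi=0$, (8), (20) and Young's inequality, we obtain
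$$
\begin{aligned}
\phi\,\mathcal D|x|_\Pi^2+\chi\,\mathcal D|x|_W^2\le{}&\alpha\varrho^2\big(|x|_\Pi^2-\tfrac12|x|^2\big)+c(\varrho^2+\alpha^2\varrho^3)|x|^2\\
&+\gamma^2|\tilde v|^2+\bar c|p|^2.
\end{aligned}\tag{23}
$$

Add (19) and (21)–(23). The terms in $|x|_\Pi^2$ and $|\tilde v|^2$ cancel, leaving
$$
|z|^2-\gamma^2|v|^2+\mathcal DV\le\Big[\big(c-\tfrac\alpha2\big)\varrho^2+\big(c\alpha^2-\tfrac{c_0\alpha}r\big)\varrho^3+\bar ch^2\Big]|x|^2+\bar c|p|^2.
$$
Choose $\alpha$ large and then $r$ small, so that the first two coefficients are negative. By Assumption 1, $|x|^2\le c|z|^2$. Also $\mathbb E\int_0^\infty|p|^2dt\le cN$. Localization, $V\ge0$ and monotone convergence give, for large $N$,
$$
(1-\bar ch^2)\,\mathbb E\int_0^\infty|z|^2dt\le\gamma^2\,\mathbb E\int_0^\infty|v|^2dt+\bar c\big(N+\mathbb E|x(0)|^2\big).
$$
Proposition 1 now gives (16). $\square$

The same argument covers the setting of [1], where the level is prescribed.

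**Corollary 1.** Suppose Assumptions 1 and 2 hold. Suppose that, at a prescribed $\gamma$ and $h=0$, every model in $\mathcal M$ has a solution $Z>0$ of (4) with $\mathscr L$ Hurwitz. Then, for all large $N$, one strategy satisfies $\gamma_N(\pi,M)<\gamma$ on all of $\mathcal M$.

*Proof.* By the implicit function theorem and compactness, such solutions persist at a common level $\gamma'<\gamma$ for small $h$. Lemma 3 with $a\equiv1$ identifies each of them, at $h=1/N$, with the minimax cost. They are therefore unique, and their gains are Lipschitz on $\mathcal M$.

Use these gains in Algorithm 1. The proof of Theorem 1 applies with $\Pi=0$ and $W=-\mathscr L^{-1}(I)$. It gives the level $\gamma'+O(N^{-2})$. $\square$

## V. Sharpness of the attenuation bound

Let $M_0$ be regular. A dot denotes the total derivative along $M_\theta$ at $\theta=0$ and $h=0$, with the level equal to $\gamma(M_\theta,0)$. Define
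$$
q=|\dot K|_\Upsilon^2-\gamma^2|\dot L|^2,\qquad\kappa=\langle X,q\rangle.\tag{24}
$$
The first term of $q$ measures what the controller loses by acting on a neighboring model. The second measures what the disturbance loses by imitating that model. Thus the sign of $\kappa$ says whether deception pays.

**Theorem 2.** Suppose Assumption 1 holds and $M_0$ is regular with $\Pi>0$ and $\kappa>0$. Let $\mathcal M$ contain $M_\theta$ for all small $|\theta|$. Then, for all large $N$,
$$
\mathcal E_N(\mathcal M)\ge c_0N^{-2}.
$$
The same constant works if the disturbances in the definition of $\gamma_N(\pi,M)$ must vanish on $[0,T_0]$, for any finite $T_0=T_0(N)$.

**Theorem 3.** Suppose Assumption 1 holds and $M_0$ is regular with $\operatorname{rank}H\ge2$, $\Pi>0$ and $\kappa<0$. There is a closed ball $\mathcal M$ of positive radius around $M_0$ such that, for all large $N$, one strategy satisfies
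$$
\gamma_N(\pi,M)=\gamma_N^*(M)\quad\text{for every }M\in\mathcal M.
$$

The proofs are in Appendices C and D.

**Remark 1.** Consider a small ball around a regular model with $D\neq0$, $\operatorname{rank}H\ge2$ and $\Pi>0$. For large $N$, Theorems 1–3 show that the price is $\Theta(N^{-2})$ if $\kappa>0$ and zero if $\kappa<0$. The condition $\Pi>0$ forces the critical mode to belong to the deviations. Theorem 1 does not need it.

## VI. Example

Let $n=m_1=m_2=2$ and $b\ne0$, and take
$$
A=aI+\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad a=\frac{b^2}8-1,\quad B=bI,\quad C=0,\quad D=G=Q=R=I,\quad\Gamma=0.9I.
$$
Write $g=\gamma^{-2}$. For $M_\theta$, $h=0$ and $Z_1=pI$, the first equation in (4) becomes
$$
2ap+1+gp^2-\frac{(b+\theta)^2p^2}{1+p}=0.\tag{25}
$$
At $\theta=0$ and $g=1+b^2/4$, it has the double root $p=1$. The first block of $\mathscr L$ then has eigenvalues $0$ and $\pm2\mathrm i$.

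For $Z_2=sI$, the second equation reads $2as+0.01+(g-b^2/2)s^2=0$. Its left side is $0.01$ at $s=0$ and $-0.99$ at $s=1$. It has a root in $(0,1)$ with negative slope, which makes $A_2^c$ Hurwitz. The model is therefore regular, with $X=(I/2,0)$ and $\Pi_1=I$. Since $C_2^c=-(bs/2)I$ is invertible, $\Pi_2>0$ as well.

Differentiating (25) and its double-root condition in $\theta$ gives
$$
\dot g=b,\qquad\dot p=-\frac{2b}{8+b^2},\qquad\dot K_1=\frac4{8+b^2}I,\qquad\dot L_1=\frac{b(12+b^2)}{2(8+b^2)}I.
$$
Since $\Upsilon=2I$,
$$
\kappa=\frac{128-112b^2-24b^4-b^6}{(4+b^2)(8+b^2)^2}.
$$
For $b=1/2$ we have $\kappa>0$, so the local price is $\Theta(N^{-2})$. For $b=1$ we have $\kappa=-1/45$, so the local price is zero for large $N$.

Finally, let $\mathcal M$ consist of the two models $b=\pm4$. Both have $a=1$, and they lie on one line $M_\theta$. Theorem 1 gives $\mathcal E_N=O(N^{-2})$.

Consider instead any strategy that, at a finite time $T_0$, freezes a feedback matrix $\mathbf K\in\mathbb R^{2N\times2N}$ and a feedforward signal. Let $v=0$ up to $T_0$. The laws of $\mathbf K$ under the two models are equivalent. Hence, for one of the models, $b\operatorname{Tr}\mathbf K\le0$ with positive probability. On that event the closed-loop drift matrix has trace at least $2N$, so it has an unstable eigenvalue.

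Since $G=I$, a constant disturbance on $[T_0,T_0+1]$ along some coordinate vector excites that mode. Either one of these finitely many disturbances or $v=0$ then gives infinite expected state energy. The frozen strategy has $\gamma_N(\pi,M)=\infty$ for this model, whatever $N$ and $T_0$ are.

## VII. Conclusion

For regular models under Assumptions 1 and 2, a population that keeps learning loses at most order $N^{-2}$ in attenuation. When the critical eigenmatrix is positive definite, this order is unavoidable if $\kappa>0$, and the loss vanishes locally for large $N$ if $\kappa<0$.

We have not determined the exact order when $\kappa=0$, when $\Pi$ is singular, or when the model is not regular. The constructions use continuous observations and measured disturbances, and the lower bound uses disturbances coordinated across agents.

## Appendix A. Proof of Lemma 1

Let $\lambda$ be the smooth continuation of the simple eigenvalue as a function of $(Z,\gamma,M,h)$. We show that the Jacobian of $(\mathscr R,\lambda)$ in $(Z,\gamma)$ is injective at the given solution.

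A vector $(Z',\gamma')$ in its kernel satisfies $\mathscr LZ'=2\gamma\gamma'|L|^2$. Pairing with $X$ and using (11) gives $\gamma'=0$. Hence $Z'$ is a multiple of $\Pi$. The derivative of $\lambda$ in the direction $\Pi$ is $\langle X,\mathscr R_{ZZ}(\Pi,\Pi)\rangle$, where
$$
\tfrac12\mathscr R_{ZZ}(\Pi,\Pi)_j=\gamma^{-2}|G^\top\Pi_j|^2-|K_j^\Pi|^2_\Upsilon,\qquad\Upsilon K_j^\Pi=B^\top\Pi_j+D^\top\bar\Pi C_j^c.
$$
It remains to show that this derivative is positive.

Put $h_1=1-h$, $h_2=h$, $T_j=Z_j^{-1}\Pi_j$, $\Omega_j=\Pi_jT_j$ and $E_{jl}=T_lC_j^c-C_j^cT_j$. Expanding (5) gives
$$
T_j^\top\mathscr L(Z)_jT_j-T_j^\top\mathscr L(\Pi)_j-\mathscr L(\Pi)_jT_j+\mathscr L(\Omega)_j=\sum_lh_l|E_{jl}|^2_{Z_l}.
$$
By (11) and $\mathscr L\Pi=0$, this becomes
$$
\gamma^{-2}|G^\top\Pi_j|^2+\mathscr L(\Omega)_j=|T_j|^2_{Q_j}+|K_jT_j|_R^2+\sum_lh_l|E_{jl}|^2_{Z_l}.
$$
On the other hand, $B^\top Z_j=RK_j-D^\top\bar ZC_j^c$ implies
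$$
\Upsilon K_j^\Pi=RK_jT_j+\sum_lh_lD^\top Z_lE_{jl}.
$$
The Cauchy–Schwarz inequality yields $|K_j^\Pi|_\Upsilon^2\le|K_jT_j|_R^2+\sum_lh_l|E_{jl}|^2_{Z_l}$. Since $\langle X,\mathscr L\Omega\rangle=0$, we obtain
$$
\tfrac12\langle X,\mathscr R_{ZZ}(\Pi,\Pi)\rangle\ge\sum_j\operatorname{Tr}\big(X_j|T_j|^2_{Q_j}\big)>0.
$$
The last inequality holds because $Q_j>0$ and simplicity of the eigenvalue gives $\langle X,\Pi\rangle>0$.

The implicit function theorem now provides the smooth solution, with $Z>0$. For $h\ge0$, the spectral abscissa is continuous and is a real eigenvalue. It must therefore be the only eigenvalue near zero, namely $\lambda=0$. $\square$

## Appendix B. Proof of Lemma 2

The operator $\mathscr L^s$ has the form (5), with $A^c+sC^c$ in place of $A^c$. The assertions about $\lambda$, $\Pi^s$ and $X^s$ follow from the Perron–Frobenius theorem and perturbation of a simple eigenvalue, as at the end of Appendix A.

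At the base point, let
$$
W=(\epsilon-\mathscr L)^{-1}I=\int_0^\infty e^{-\epsilon t}e^{t\mathscr L}I\,dt>0.
$$
Since zero is a simple pole of the resolvent, $\epsilon W\to\Pi$ as $\epsilon\downarrow0$. For a fixed small $\epsilon$, we have $\mathscr LW=\epsilon W-I\le\Pi-\frac34I$. Continuity gives (8).

The martingale property follows from Itô's formula for the linear equation (7). By (8), the function $m(t)=e^{-\lambda t}\mathbb E|x^\circ|_W^2$ satisfies $\dot m\le|\zeta|^2_{\Pi^s}-c_0m$. This gives the moment bound.

Finally, solve $(\mathscr L^s-\lambda)\Xi=Y-\langle X^s,Y\rangle\Pi^s$ with $\|\Xi\|\le c\|Y\|$. This is possible because the right side is orthogonal to $X^s$ and the eigenvalue is simple. Then
$$
e^{-\lambda t}\mathbb E|x^\circ|_Y^2=\langle X^s,Y\rangle|\zeta|^2_{\Pi^s}+\frac d{dt}\big(e^{-\lambda t}\mathbb E|x^\circ|_\Xi^2\big).
$$
Multiplying by $f$ and integrating by parts proves (9). $\square$

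## Appendix C. Proof of Theorem 2

Set $h=1/N$. Subscripts $0$ and $\Delta$ refer to the models $M_0$ and $M_\Delta$. For a constant $m\ge2$ to be chosen last, put
$$
T=m^2N,\qquad|\Delta|=\frac1{mN}.
$$
Then $N\Delta^2T=1$ and $|\Delta|T=m$. The constants $c,c_0$ below do not depend on $m$, $T_0$ or the strategy.

Let $\lambda(s)$ be given by Lemma 2 at $(M_0,h)$. Choose the sign of $\Delta$ so that $\lambda'(0)\Delta\ge0$. Write $\lambda=\lambda(\Delta)$ and $U=e^{\lambda T}$. Smoothness gives
$$
-c\Delta^2\le\lambda\le c|\Delta|,\qquad|\lambda(2\Delta)-2\lambda|\le c\Delta^2.
$$
In particular, $e^{\lambda t}\le cU$ on $[0,T]$. For the profile (12),
$$
c_0U/|\Delta|\le\mathcal I:=\int_0^Ta^2e^{\lambda t}dt\le cTU,\tag{26}
$$
where the lower bound comes from the last $1/|\Delta|$ units of time.

Suppose, for contradiction, that a strategy satisfies $\gamma_N(\pi,M_\theta)^2<\gamma_\theta^2+T^{-2}$ for both $\theta=0$ and $\theta=\Delta$. Then there is a finite $\beta$ such that, in both models and for all allowed disturbances,
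$$
\mathbb E_\theta\int_0^\infty\big(|z|^2-(\gamma_\theta^2+T^{-2})|v|^2\big)dt\le\beta.\tag{27}
$$

*Step 1: a common probability space.* Let $\mathbb P_s$ make the processes $y_i(t)-st$ independent Brownian motions. With $M_0=(F,H)$, model $M_\theta$ is the equation
$$
dx_i=(F\xi_i+Gv_i)dt+H\xi_i\,dy_i
$$
under $\mathbb P_\theta$. These measures are equivalent on each $\mathcal F_t$. By admissibility, if the disturbances in two models are the same functional up to a bounded stopping time, then so are $x$ and $u$.

Choose an event $\mathcal B\in\mathcal F_{T_0}$ of positive probability on which $d\mathbb P_\Delta/d\mathbb P_0$, restricted to $\mathcal F_{T_0}$, varies by at most a factor of two. All disturbances below vanish before $T_0$ and outside $\mathcal B$, where the cost is thus nonnegative. We may therefore condition on $\mathcal B$, restart time at $T_0$, and enlarge $\beta$.

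The new initial state is square integrable in both models, by (27) with $v=0$. The increments of $y$ keep their laws, with likelihood ratio
$$
\Lambda_t=\exp\big(N\Delta\,y_{(N)}(t)-N\Delta^2t/2\big),\qquad y(0)=0.
$$
On the full filtration, the likelihood ratio is at most $2\Lambda_t$.

*Step 2: the strategy must follow the optimal response in $M_0$.* Let $x^\circ$ solve (7) with the matrices of $M_0$, driven by $dy_i$. Choose $\zeta$ with $|\zeta|^2_{\Pi^\Delta}\ge|\zeta|^2$, and apply $v=aL_0x^\circ$.

Lemmas 2 and 3 and (27) give $\mathbb E_0\int_0^\infty|\delta|^2dt\le c(\beta+|\zeta|^2/T)$. For any bounded stopping time $\tau$, Itô's formula also gives
$$
\mathbb E_0|\delta_x(\tau)|^2\le\mathbb E_0|x(0)|^2+c\,\mathbb E_0\int_0^\infty(|\delta|^2+\dot a^2|x^\circ|^2)dt.
$$
Once $|\zeta|$ is large enough, both quantities are at most $c|\zeta|^2/T$.

*Step 3: change of measure.* For a constant $b>1$, let
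$$
\tau=\min\big(T,\ \inf\{t:\Lambda_t\ge be^{\lambda t}\}\big).
$$
Since $\Lambda_\tau\le cbU$, Step 2 gives
$$
\mathbb E_\Delta\int_0^\tau|\delta|^2dt+\mathbb E_\Delta|\delta_x(\tau)|^2\le cbU|\zeta|^2/T.\tag{28}
$$
Because $\Pi^s\ge c_0I$, optional stopping in Lemma 2 gives $\mathbb E_s[e^{-\lambda(s)\tau}|x^\circ(\tau)|^2]\le c|\zeta|^2$. With (28), this shows that
$$
\mathbb E_\Delta|x(\tau)|^2\le cU|\zeta|^2\qquad\text{for }N\ge b.\tag{29}
$$
For $t\le T$, we also have
$$
\begin{aligned}
\mathbb E_\Delta\big[|x^\circ(t)|^2;\tau<t\big]
&\le ce^{\lambda t}\,\mathbb E_\Delta\big[e^{-\lambda\tau}|x^\circ(\tau)|^2;\tau<t\big]\\
&\le\frac cb\,e^{\lambda t}\,\mathbb E_0\big[\Lambda_\tau^2e^{-2\lambda\tau}|x^\circ(\tau)|^2\big]\\
&=\frac cb\,e^{\lambda t}\,\mathbb E_{2\Delta}\big[e^{(N\Delta^2-2\lambda)\tau}|x^\circ(\tau)|^2\big]
\le\frac cb\,e^{\lambda t}|\zeta|^2.
\end{aligned}\tag{30}
$$

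*Step 4: a deceptive disturbance in $M_\Delta$.* Use $v=aL_0x^\circ$ up to $\tau$. Afterwards use the disturbance of Lemma 3 for $M_\Delta$, with the auxiliary process started at $x(\tau)$ and the profile $(1-(t-\tau)/T)_+$.

By (26) and (29), the total expected energy is at most $cTU|\zeta|^2$. Apply (6) before $\tau$ and (10) after $\tau$. Then (27) implies
$$
\beta\ge\mathbb E_\Delta\int_0^\tau\big(|u+K_\Delta x|^2_{\Upsilon_\Delta}-\gamma_\Delta^2|v-L_\Delta x|^2\big)dt-cU|\zeta|^2/T.\tag{31}
$$
Before $\tau$,
$$
u+K_\Delta x=a(K_\Delta-K_0)x^\circ+\delta_u+K_\Delta\delta_x,\qquad
v-L_\Delta x=-a(L_\Delta-L_0)x^\circ-L_\Delta\delta_x.
$$
For fixed $\epsilon\in(0,1)$ and large $N$, smoothness and Young's inequality bound the integrand in (31) from below by
$$
a^2\Delta^2\big(|x^\circ|_q^2-\epsilon|x^\circ|^2\big)-\frac c\epsilon|\delta|^2.
$$
Apply (9) with $f=a^2e^{\lambda t}$, whose supremum and variation on $[0,T]$ are at most $cU$. Use (30) to remove the part after $\tau$. Since $\langle X^\Delta,q\rangle\ge\kappa/2$ for large $N$,
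$$
\mathbb E_\Delta\int_0^\tau a^2\big(|x^\circ|_q^2-\epsilon|x^\circ|^2\big)dt\ge\Big[\Big(\frac\kappa2-c\epsilon-\frac cb\Big)\mathcal I-cU\Big]|\zeta|^2.
$$
Fix $\epsilon$ and $b$ so that the coefficient of $\mathcal I$ is at least $\kappa/4$. Combining (26), (28) and (31) gives
$$
\beta\ge U|\zeta|^2\big(c_0|\Delta|-c\Delta^2-c/T\big)\ge\frac{U|\zeta|^2}T(c_0m-c).
$$
Choose $m>c/c_0$ and let $|\zeta|\to\infty$. This is a contradiction.

Hence one of the two models has $\gamma_N(\pi,M_\theta)^2\ge\gamma_\theta^2+m^{-4}N^{-2}$. Proposition 1 and boundedness of $\gamma_\theta$ complete the proof. $\square$

## Appendix D. Proof of Theorem 3

At $(M_0,0)$, solve $\mathscr L\Xi=\kappa I-q$. Adding a multiple of $\Pi>0$ makes $\Xi>0$. Define $q$ at nearby $(M,h)$ by the same formula (24). By continuity,
$$
\mathscr L\Xi+q\le\tfrac\kappa2I\tag{32}
$$
near $(M_0,0)$.

Let $\mathcal M$ be the ball of small radius $\rho$ around $M_0$. Apply the probe of Lemma 4 on $[0,r)$, and choose the sign of $H$ that is compatible with the ball. Then $\Theta=[\theta_-,\theta_+]$ has length at most $c\rho$. For $t\le r\le1$, Gronwall's inequality gives
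$$
\mathbb E|x(t)|^2\le c\big(N+\mathbb E|x(0)|^2\big)+cr\,\mathbb E\int_0^r|v|^2ds.\tag{33}
$$

A hat denotes evaluation at $(M^\circ_{\hat\theta},1/N)$, and a prime denotes the derivative along the line. After time $r$, use $u=-\hat Kx$. Start from $\hat\theta(r)=\theta_-$ and update by
$$
\frac{d\hat\theta}{dt}=f_+\,\chi(\hat\theta-\theta_+)-f_-\,\chi(\theta_--\hat\theta),\qquad
f=\frac{\hat\gamma^2(\hat L'x)^\top\varepsilon}{|x|_\Xi^2+e^{-t}},\qquad\varepsilon=v-\hat Lx.
$$
Here $f_\pm=\max(\pm f,0)$ and $\chi(s)=\min\{1,(1-s/\rho)_+\}$.

The estimate stays within $\rho$ of $\Theta$, so the gains are bounded and $x$ does not explode. The coefficients are locally Lipschitz, with constants of order $1+|v(t)|$, which is locally integrable. The strategy is therefore admissible.

Let $\tilde\theta=\hat\theta-\theta$. Then $|\tilde\theta|\le c\rho$. The cutoff only slows motion away from $\Theta$, so $\tilde\theta\,d\hat\theta/dt\le\tilde\theta f$. In terms of the true gains,
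$$
u+Kx=-\tilde\theta K'x+O(\tilde\theta^2|x|),\qquad v-Lx=\varepsilon+\tilde\theta L'x+O(\tilde\theta^2|x|).
$$
Put $\mathcal O=|\tilde\theta|^3|x|^2+\tilde\theta^2|x||\varepsilon|$. The right side of (6) is at most
$$
\tilde\theta^2|x|_q^2-2\gamma^2\tilde\theta(L'x)^\top\varepsilon-\gamma^2|\varepsilon|^2+c\mathcal O.
$$
Since $\hat\theta$ is absolutely continuous, Itô's formula gives
$$
\mathcal D\big[\tilde\theta^2(|x|_\Xi^2+e^{-t})\big]\le2\gamma^2\tilde\theta(L'x)^\top\varepsilon+\tilde\theta^2|x|^2_{\mathscr L\Xi}+c\mathcal O.
$$
Let $V=|x|_Z^2+\tilde\theta^2(|x|_\Xi^2+e^{-t})$. Adding the two bounds and using (32), we obtain
$$
|z|^2-\gamma^2|v|^2+\mathcal DV\le\tfrac\kappa2\tilde\theta^2|x|^2-\gamma^2|\varepsilon|^2+c\mathcal O\le0
$$
when $\rho$ is small. Localization then gives
$$
\mathbb E\int_r^\infty(|z|^2-\gamma^2|v|^2)dt\le\mathbb EV(r)\le c\big(1+\mathbb E|x(r)|^2\big).
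$$
Add the cost on $[0,r]$ and use (33). For small $r$, the disturbance term from (33) is absorbed by $-\gamma^2\mathbb E\int_0^r|v|^2dt$. Thus $J_\gamma\le c(N+\mathbb E|x(0)|^2)$ for every disturbance, at the level $\gamma=\gamma_N^*(M)$. $\square$
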